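# A Short Proof of the Corrected Minimax Rate for Preference-Based Decision Making in Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy pairwise comparisons are needed to select an $\varepsilon$-optimal policy for an unknown linear utility. Cherukuri and Lala state that the answer is $\varepsilon^{-m}$, up to logarithms, where $m$ is the dimension of the Pareto front. This theorem cannot be proved as stated, because its lower bound is false. We give a short proof of the correct statement. Under their assumptions, either one policy is optimal for every preference and no queries are needed, or the complexity is $\Theta(1/\varepsilon)$, whatever the value of $m$. Both bounds follow from two elementary identities for regret. We also prove their upper bound on the number of queries, in its original form, by one pass over a net. Their lower bound holds for small $\varepsilon$ exactly when the instance is nontrivial and $m=1$.

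## 1 Introduction

Users often find it easier to compare two policies than to assign weights to competing objectives. In multi-objective reinforcement learning (MO-RL), this raises a basic question: how many comparisons does it take to find a policy that is nearly best for the user?

Cherukuri and Lala [1] formalize the question through a minimax sample complexity $T(\varepsilon)$. Their main result has two halves, in which $\alpha$ is a noise parameter and $\Delta_{\min}$ is a separation parameter.

- **(LB)** [1, Theorem 4.4]. There is $c_0>0$ such that $T(\varepsilon)\ge c_0\varepsilon^{-m}$ for $0<\varepsilon<\Delta_{\min}/2$.
- **(UB)** [1, Theorem 4.5]. Regret $\varepsilon$ is attainable with probability $1-\delta$ using
$$O\big(\alpha^{-2}\Delta_{\min}^{-2}\,\varepsilon^{-m}(m\ln\tfrac1\varepsilon+\ln\tfrac1\delta)\big)\ \text{queries}.$$

**We do not prove (LB) at its stated strength, since it is false.** Its proof applies Fano's inequality to a packing of about $\varepsilon^{-m}$ points, but that inequality involves only the logarithm of the packing size. The last display of [1, Appendix A.1] then equates a quantity of order $\varepsilon^{-2}\ln(1/\varepsilon)$ with $c_0\varepsilon^{-m}$. Our upper bound shows that this step cannot be repaired.

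**Positioning within Literature.** We know of no other proof or correction of these claims. Our argument for the exact rate uses no manifold geometry, packing, Fano inequality or multiscale refinement. Its statistical tools are standard, and Section 2 credits the ideas it borrows.

**Contributions**

1. We prove $T(\varepsilon)=\Theta(1/\varepsilon)$ on every nontrivial instance, with no logarithmic gap (Theorems 4.4 and 4.5).
2. We prove (UB) with a simpler algorithm than that of [1]. The constant depends only on the packing constant of the front and the size of the weights (Theorem 4.6).
3. We determine exactly when (LB) holds (Corollary 4.8), and we give explicit counterexamples (Section 5).

## 2 Related Work

### 2.1 Preference-based Reinforcement Learning

Shao et al. [8] learn a linear preference in a known multi-objective MDP by comparing policies from a basis, estimating the weights and then planning. Their feedback is deterministic, with an indifference threshold. Our Algorithm 1 follows the same plan under logistic noise. The procedure in Theorem 4.6 is the sequential elimination rule of Falahatgar et al. [2], applied to a net.

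### 2.2 Multi-objective Optimization and MORL

The value vectors of a finite discounted MDP are known to form a polytope; see Li, Ju and Shroff [5]. Proposition 4.7 works out what this means for the assumptions of [1].

### 2.3 Minimax and Regret-based Frameworks

Rusmevichientong and Tsitsiklis [7] use the fact that a Lipschitz best response makes regret quadratic in the estimation error. This is the main idea of our upper bound, and we take it from them. We add a short argument for weights that comparisons cannot identify. Hu, Kallus and Mao [4] prove fast rates for estimate-then-optimize methods, and Yang and Yuan [10] relate geometry to local minimax risk in linear stochastic optimization. Our lower bound applies Le Cam's two-point method [9, Chapter 2].

## 3 Problem Setup

**Notation.** Norms are Euclidean, and $e_i$ is the $i$th standard basis vector.

### Policies and Value Functions

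We identify a policy with its value vector. The learner knows the compact set $\mathcal V\subset\mathbb R^d$ of these vectors. Its non-dominated points form the Pareto front $\mathcal P$.

In [1], $\mathcal V$ is defined by the stationary randomized policies of a finite discounted MDP, while the illustration there uses a curved front. We allow any compact $\mathcal V$, which covers both cases.

### Preference Oracle

The unknown weight $w^*$ lies in a known compact convex set $\mathcal W\subset\mathbb R^d$. On a query $(y,y')\in\mathcal V^2$, the oracle uses fresh randomness and prefers $y$ with probability
$$\sigma(\langle w^*,y-y'\rangle),\qquad \sigma(x)=(1+e^{-2\alpha x})^{-1}.$$
Since $2\cosh^2(1)<5$,
$$\sigma'(x)=\frac{\alpha}{2\cosh^2(\alpha x)}\ge\frac\alpha5\qquad\text{for }|x|\le1/\alpha. \tag{1}$$

### Regret and Sample Complexity

The regret of $y$ at weight $w$ is
$$r_w(y)=\max_{y'\in\mathcal V}\langle w,y'-y\rangle.$$
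As in [1], $T(\varepsilon)$ is the least $T$ for which some adaptive randomized $T$-query algorithm outputs $\hat y$ with $\mathbb E\,r_{w^*}(\hat y)\le\varepsilon$ for all $w^*\in\mathcal W$.

An instance is *trivial* if one $y\in\mathcal V$ has zero regret for every $w\in\mathcal W$. In that case $T(\varepsilon)=0$.

## 4 Minimax Regret Framework

We restate the assumptions of [1] with their original numbers.

**Assumption 4.1 (Smooth Pareto Front).** *$\mathcal P$ is a compact $m$-dimensional $C^2$ manifold with curvatures at most $\kappa$.*

We allow boundary and corners, as the example in [1] requires. Such a manifold is covered by finitely many Lipschitz images of $[0,1]^m$. Hence, for $\rho\le1$, its $\rho$-separated subsets have at most $C_{\mathcal P}\rho^{-m}$ points.

**Assumption 4.2 (Oracle Margin).** *Whichever $w^*\in\mathcal W$ is true, every pair that the algorithm compares satisfies $|\langle w^*,y-y'\rangle|\le1/\alpha$.*

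**Assumption 4.3 (Regularity and Local Separation).** *There is a choice of maximizers $v:\mathcal W\to\mathcal P$, with $r_w(v(w))=0$, such that:*

*(i) $v$ is $L$-Lipschitz;*

*(ii) at the scales $\rho$ in use,*
$$\Delta_{\min}(\rho):=\inf\{r_w(y):w\in\mathcal W,\ y\in\mathcal P,\ \|y-v(w)\|\ge\rho\}>0.$$

In (LB), we read $\Delta_{\min}$ as a fixed positive number, as the conclusion $\Theta(\varepsilon^{-m})$ in [1] requires. Its value will not matter.

### Two Identities

Let $K=v(\mathcal W)$. For $a,b\in\mathcal W$, the symmetrized regret is
$$G(a,b):=r_a(v(b))+r_b(v(a))=\langle b-a,\ v(b)-v(a)\rangle. \tag{2}$$
In particular, $0\le r_a(v(b))\le G(a,b)\le L\|b-a\|^2$.

Divide the segment $[a,b]$ at the points $z_j=a+\frac jn(b-a)$. The last expression in (2) telescopes, giving
$$G(a,b)=n\sum_{j=1}^nG(z_{j-1},z_j). \tag{3}$$

If $G\equiv0$, the instance is trivial. By continuity, a nontrivial instance therefore has $G(a,b)>0$ for some $a,b$ in the relative interior of $\mathcal W$.

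### Lower Bound: Two Hypotheses

**Theorem 4.4 (Minimax Lower Bound).** *Let $a,b$ lie in the relative interior of $\mathcal W$, with $g:=G(a,b)>0$. Put $D=\max_{y,y'\in\mathcal V}\langle b-a,y-y'\rangle$. For all sufficiently small $\varepsilon$,*
$$T(\varepsilon)\ge\frac{g}{54\,\alpha^2D^2\,\varepsilon}.$$

*Proof Sketch.* Identity (3) gives two weights at distance $O(1/n)$ whose regrets sum to at least $g/n^2$ for every policy. Telling them apart takes order $n^2$ queries. Appendix A.1 gives the full proof.

### Upper Bound: A Fixed Set of Comparisons

Choose $k\le d$ pairs $(y_i,y_i')\in\mathcal V^2$ whose differences $x_i=y_i-y_i'$ span a space containing $K-K$. Let $X$ be the matrix with rows $x_i^\top$.

**Algorithm 1 (Compare, Fit, Optimize).**

1. Query each pair $\tau$ times, and record the winning frequencies $\hat p\in[0,1]^k$.
2. Choose $\hat w\in\mathcal W$ minimizing $\|\sigma(X\hat w)-\hat p\|$, where $\sigma$ acts coordinatewise.
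3. Return $v(\hat w)$.

Let $s$ be the smallest nonzero singular value of $X$ restricted to $U=\operatorname{span}(\mathcal W-\mathcal W)$. It exists on nontrivial instances, because $X|_U=0$ forces $G\equiv0$ by (2). Let
$$\lambda=\min_{i\le k,\ w\in\mathcal W}\sigma'(\langle w,x_i\rangle)>0.$$

**Theorem 4.5 (Matching Upper Bound).** *On a nontrivial instance satisfying Assumption 4.3(i),*
$$T(\varepsilon)\le k\Big\lceil\frac{2Lk}{\lambda^2s^2\varepsilon}\Big\rceil.$$
*Moreover, Algorithm 1 has regret at most $\varepsilon$ with probability at least $1-\delta$ once $\tau\ge4Lk\ln(2k/\delta)/(\lambda^2s^2\varepsilon)$. Under Assumption 4.2, $\lambda\ge\alpha/5$.*

*Proof Sketch.* Identities (2) and (3) bound regret by a multiple of $\|X(\hat w-w^*)\|^2$, whose mean is $O(1/\tau)$. Appendix A.2 gives the full proof.

### Upper Bound in Terms of the Intrinsic Dimension

For a fixed instance with $m\ge1$ and a fixed $\Delta_{\min}$, Theorem 4.5 already improves on (UB). Its constant, however, involves $k$ and $s$. The next theorem gives (UB) without these quantities, using the scale-dependent separation of Assumption 4.3. Its algorithm never estimates $w^*$.

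**Theorem 4.6 (The Bound (UB)).** *Suppose Assumptions 4.1 and 4.3 hold. Let $B=\max_{w\in\mathcal W}\|w\|$, $0<\varepsilon\le\min(1/\alpha,2B)$ and $\rho=\varepsilon/(2B)$. Regret at most $\varepsilon$ is attainable with probability at least $1-\delta$ using at most*
$$51\,\alpha^{-2}\Delta_{\min}(\rho)^{-2}\,N\ln(N/\delta)$$
*queries, where $N\le C_{\mathcal P}(2B/\varepsilon)^m$.*

*Proof Sketch.* Scan a $\rho$-net of $K$ once, and replace the current policy only when a challenger clearly beats it. Appendix A.3 gives the full proof.

### Consequences for the Claimed Rate

**Proposition 4.7 (Finite MDPs).** *If $\mathcal V$ comes from a finite discounted MDP and Assumption 4.3(i) holds, then the instance is trivial.*

The proof is in Appendix A.4. Thus, in the literal model of [1], (UB) holds with no queries and (LB) fails on every admissible instance. Allowing curved value sets restores only the case $m=1$.

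**Corollary 4.8 (Corrected Main Theorem).** *Under Assumption 4.3(i), $T(\varepsilon)=0$ on trivial instances, and $T(\varepsilon)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$ on all others. If Assumption 4.1 also holds, then $T(\varepsilon)=\Omega(\varepsilon^{-m})$ if and only if the instance is nontrivial and $m=1$.*

*Proof.* Theorems 4.4 and 4.5 give the first claim, which implies the second for $m\ge1$. If $m=0$, then $\mathcal P$ is finite. The continuous map $v$ is then constant, so the instance is trivial. ∎

## 5 Theoretical Illustration: Two $m$-Dimensional Pareto Fronts

### A Finite MDP

Take one state, discount factor $0$, $\alpha=1$, and $m+1$ actions with rewards $e_1,\dots,e_{m+1}$. Then $\mathcal V=\mathcal P$ is the probability simplex, which is flat and $m$-dimensional. Let $\mathcal W$ be the part of the simplex where $w_1\ge2/3$.

All utility gaps are at most $1$, $v\equiv e_1$, and
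$$r_w(y)\ge(1-y_1)/3\ge\|y-e_1\|/6.$$
So Assumptions 4.1–4.3 hold, yet $T(\varepsilon)=0$.

### The Paraboloid

The front used to illustrate the rate $\varepsilon^{-m}$ in [1, Section 5] is
$$\mathcal V=\mathcal P=\{y(\xi):\xi\in[0,1]^m\},\qquad y(\xi)=(\xi,\,1-\|\xi\|^2).$$
Take $\alpha\le1$ and
$$\mathcal W=\{(q,t)\in\mathbb R_+^m\times[\tfrac12,1]:\ \textstyle\sum_iq_i+t=1\}.$$
We keep $t$ away from $0$ because, for $m\ge2$, the maximizer is discontinuous on the full simplex. The assumptions are checked as follows.

- **Separation.** Completing the square gives the maximizer $\xi^*=q/(2t)$ and the regret $t\|\xi-\xi^*\|^2$. So the instance is nontrivial. The map $\xi\mapsto y(\xi)$ is $\sqrt{1+4m}$-Lipschitz, so $\Delta_{\min}(\rho)\ge\rho^2/(2+8m)$.
- **Regularity.** We have $\|q\|\le\frac12$ and $\|\xi^*\|\le\frac12$. Differentiating gives $\|d\xi^*\|\le\|dq\|+|dt|\le\sqrt2\|dw\|$ and $\|dv\|\le\sqrt2\|d\xi^*\|$. Thus we can take $L=2$.
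- **Comparisons.** Compare $y(e_i)$ with $y(0)$ for $i=1,\dots,m$. The differences $x_i=e_i-e_{m+1}$ have gaps $q_i-t\in[-1,0]$. Also compare $y(e_1/2)$ with $y(0)$, which has gap $q_1/2-t/4\in[-1,1]$. These $k=m+1$ differences span $\mathbb R^{m+1}$, and Assumption 4.2 holds.
- **Conditioning.** The coordinates of any $u\in U$ sum to zero, so
$$\|Xu\|^2\ge\sum_{i\le m}(u_i-u_{m+1})^2=\|u\|^2+(m+1)u_{m+1}^2.$$
Hence $s\ge1$.

Theorem 4.5 now gives
$$T(\varepsilon)\le(m+1)\Big\lceil\frac{100(m+1)}{\alpha^2\varepsilon}\Big\rceil,$$
which contradicts (LB) for every $m\ge2$.

## 6 Discussion

A front may contain about $\varepsilon^{-m}$ separated policies, but their utilities are linear functions of one vector in $\mathbb R^d$. Repeating at most $d$ fixed comparisons therefore gives information about all of them. The dimension of the front can affect the constant in the sample complexity. Under a Lipschitz best response, it does not affect the exponent.

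## A Proofs

Besides the chain rule for relative entropy, we use three textbook facts.

- **Pinsker's inequality** [9]. $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$.
- **Hoeffding's inequality** [3]. If $\hat p$ is the mean of $\tau$ independent Bernoulli($p$) variables and $t>0$, each of the events $\hat p-p\ge t$ and $p-\hat p\ge t$ has probability at most $e^{-2\tau t^2}$.
- **Deterministic optimal policies** [6, Chapter 6]. A finite discounted MDP with scalar rewards has an optimal deterministic stationary policy. We use this only in A.4.

### A.1 Proof of Theorem 4.4

Put $n=\lfloor\sqrt{g/(5\varepsilon)}\rfloor$ and $u=(b-a)/n$. Take $\varepsilon$ small enough that $n^2\ge g/(6\varepsilon)$ and that $a-u$ and $b+u$ lie in $\mathcal W$.

By (3), some step $[z,z+u]$ of the segment $[a,b]$ has $G(z,z+u)\ge g/n^2$. Set $w_-=z-u$ and $w_+=z+2u$, both of which lie in $\mathcal W$. For every $y\in\mathcal V$, the optimality of $v(z+u)$ and $v(z)$ gives
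$$r_{w_+}(y)\ge\langle z+2u,\,v(z+u)-y\rangle\ge\langle u,\,v(z+u)-y\rangle,$$
$$r_{w_-}(y)\ge\langle z-u,\,v(z)-y\rangle\ge\langle u,\,y-v(z)\rangle.$$
Adding these,
$$r_{w_+}(y)+r_{w_-}(y)\ge G(z,z+u)\ge g/n^2. \tag{4}$$

The relative entropy between Bernoulli laws with log-odds $\theta$ and $\theta'$ is $A(\theta')-A(\theta)-A'(\theta)(\theta'-\theta)$, where $A(\theta)=\ln(1+e^\theta)$. Since $A''\le\frac14$, it is at most $(\theta-\theta')^2/8$. For any query, the log-odds under $w_+$ and $w_-$ differ by at most $6\alpha D/n$.

Consider an algorithm making $T\le n^2/(9\alpha^2D^2)$ queries. Let $P_\pm$ be the laws of its transcript and output under $w_\pm$. By the chain rule,
$$\mathrm{KL}(P_+\|P_-)\le \frac T8\Big(\frac{6\alpha D}{n}\Big)^2\le\frac12.$$
By Pinsker's inequality, the measure $\min(P_+,P_-)$ has mass $1-\mathrm{TV}(P_+,P_-)\ge\frac12$. Integrating (4) against it shows that the two expected regrets sum to at least $g/(2n^2)$. One of them is therefore at least $g/(4n^2)\ge5\varepsilon/4$. Hence
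$$T(\varepsilon)\ge\frac{n^2}{9\alpha^2D^2}\ge\frac{g}{54\alpha^2D^2\varepsilon}.\qquad∎$$

### A.2 Proof of Theorem 4.5

We first show that
$$G(a,b)\le2Ls^{-2}\|X(b-a)\|^2\qquad\text{for all }a,b\in\mathcal W. \tag{5}$$
If $X$ is injective on $U$, this is immediate from $G(a,b)\le L\|b-a\|^2$.

In general, choose $f\in U$ with $Xf=X(b-a)$ and $\|f\|\le\|X(b-a)\|/s$. By continuity, we may assume that $a$ and $b$ lie in the relative interior of $\mathcal W$. For large $n$, all points $z_j\pm f/n$ then lie in $\mathcal W$.

For $y\in K$ and $w\in\mathcal W$, the regret $r_w(y)=\max_{y'\in K}\langle w,y'-y\rangle$ depends on $w$ only through $Xw$. So for neighboring points of the subdivision,
$$r_{z_{j\pm1}}(v(z_j))=r_{z_j\pm f/n}(v(z_j))\le L\|f\|^2/n^2.$$
Each summand in (3) is thus at most $2L\|f\|^2/n^2$, which proves (5).

Now let $p=\sigma(Xw^*)$. By the mean value theorem and the choice of $\hat w$,
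$$\lambda\|X(\hat w-w^*)\|\le\|\sigma(X\hat w)-p\|\le2\|\hat p-p\|.$$
Together with (2) and (5), this gives
$$r_{w^*}(v(\hat w))\le\frac{8L}{\lambda^2s^2}\,\|\hat p-p\|^2.$$
The bound on $T(\varepsilon)$ follows from $\mathbb E\|\hat p-p\|^2\le k/(4\tau)$. By Hoeffding's inequality and a union bound, $\|\hat p-p\|^2\le k\ln(2k/\delta)/(2\tau)$ with probability at least $1-\delta$, which gives the second claim. The last claim follows from (1). ∎

### A.3 Proof of Theorem 4.6

Take a maximal $\rho$-separated subset of $K\subseteq\mathcal P$. It has $N\le C_{\mathcal P}\rho^{-m}$ points. One of them lies within $\rho$ of $v(w^*)$, and so has regret at most $B\rho=\varepsilon/2$. If $N=1$, return that point without any queries.

Otherwise, make the first point the incumbent. Compare each remaining point in turn with the incumbent
$$\tau=\lceil200\,\alpha^{-2}\varepsilon^{-2}\ln(N/\delta)\rceil$$
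times. The challenger takes over if its winning frequency exceeds $\frac12+\frac{\alpha\varepsilon}{20}$. Return the last incumbent.

A challenger that is no better than the incumbent wins each query with probability at most $\frac12$. By (1), a challenger that is better by at least $\varepsilon/2$ wins with probability at least $\frac12+\frac{\alpha\varepsilon}{10}$. Given the past, Hoeffding's inequality bounds the probability of accepting the first kind, or rejecting the second, by $e^{-\tau\alpha^2\varepsilon^2/200}\le\delta/N$.

With probability at least $1-\delta$, neither error ever occurs. The incumbent's utility then never decreases, and it ends at most $\varepsilon/2$ below that of every point scanned. Its regret is therefore at most $\varepsilon$.

It remains to count queries. Since $K$ is connected and $N\ge2$, it contains points $v(w)$ and $y$ at distance exactly $\rho$. Hence $\Delta_{\min}(\rho)\le r_w(y)\le B\rho=\varepsilon/2$. Using $\alpha\varepsilon\le1$ to absorb the rounding,
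$$N\tau\le202\,\alpha^{-2}\varepsilon^{-2}N\ln(N/\delta)\le51\,\alpha^{-2}\Delta_{\min}(\rho)^{-2}N\ln(N/\delta).\qquad∎$$

### A.4 Proof of Proposition 4.7

Fix $a,b\in\mathcal W$ and put $w_t=a+t(b-a)$. There are finitely many deterministic stationary policies, so $\varphi(t)=\max_{y\in\mathcal V}\langle w_t,y\rangle$ is a maximum of finitely many affine functions.

For $t\in[0,1]$, the number $\psi(t)=\langle b-a,v(w_t)\rangle$ is the slope of a supporting line of $\varphi$ at $t$. It equals $\varphi'(t)$ except at finitely many kinks, so $\psi$ has finite range. Being continuous, $\psi$ is constant. Therefore $G(a,b)=\psi(1)-\psi(0)=0$ for all $a,b$, and the instance is trivial. ∎

## Limitations

- **The stated lower bound.** We recover (LB) only for nontrivial instances with $m=1$ and small $\varepsilon$. On every other admissible instance it is false.
- **The algorithm.** In [1], (UB) is stated for the Adaptive Grid algorithm. We prove the query bound with other algorithms and make no claim about Adaptive Grid.
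- **Constants.** The rate $\Theta(1/\varepsilon)$ concerns a fixed instance, as does the definition of $T(\varepsilon)$. We do not claim that our constants depend optimally on the dimension or the geometry.
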